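# Trading Support Vectors for Hyperplanes: The Curse of Kernelization in Multi-Hyperplane Machines

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On noisy data, a kernel SVM grows linearly with the training set. The Adaptive Multi-hyperplane Machine avoids support vectors altogether and predicts with the largest of several freely chosen linear functions. We ask whether this model can fit noisy data with sublinearly many hyperplanes. VC theory leaves the question open, since $k$ hyperplanes in $D\ge4$ dimensions can shatter on the order of $kD\ln k$ points. We prove that the answer is no whenever the instances have a density. For instances uniform on a convex body and binary labels flipped at rate $\rho$, the smallest machine that fits $N\to\infty$ examples has

$$\Theta\!\left(N\cdot\frac{\rho\ln(1/\rho)}{D\ln(D/\rho)}\right)$$

hyperplanes, with universal constants. The lower bound follows from a new count of the labelings a machine can produce, based on Chow parameters in a random lattice. The count also shows that, for every density, training error converges uniformly to generalization error if and only if $k=o(N)$. The density assumption cannot be dropped: after a quadratic feature map, $\Theta(N/\ln N)$ hyperplanes fit pure noise.

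**Categories and Subject Descriptors:** I.5.2 [Pattern Recognition]: Design Methodology

**General Terms:** Theory

**Keywords:** Multi-hyperplane machines, Model size, Label noise, Generalization, Random lattices

## 1. INTRODUCTION

The cost of storing and applying a nonlinear classifier is governed by its size. For SVMs with a universal kernel, Steinwart [16] showed that the fraction of examples that become support vectors is asymptotically at least the Bayes error. Wang, Djuric, Crammer and Vucetic [18] refer to this linear growth as the curse of kernelization. In response, they developed the Adaptive Multi-hyperplane Machine (AMM), which trains the Multi-hyperplane Machine (MM) of Aiolli and Sperduti [2] and lets the data decide how many weights it has. They expected noisy data to call for more weights, but did not say how many. Later work showed that MMs can represent arbitrary concepts [12].

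This leaves a basic question about the model. Is linear growth a defect of tying each parameter to a training example, or must an MM that fits noisy data grow linearly as well?

Counting parameters does not settle the question. The standard bound on the VC dimension of $k$ hyperplanes is $O(kD\ln k)$ [6]. Csikós, Kupavskii and Mustafa [10] proved that the logarithm is necessary for $D\ge4$, even for unions of halfspaces, and the same holds for the fat-shattering dimension of maxima of affine functions [3]. On suitable instances, therefore, each hyperplane absorbs more labels as the model grows, and counting only shows that about $N/(D\ln N)$ weights are needed. In the other direction, Baum's construction [5] gives $O(N/D)$ weights. Capacity calculations in statistical physics, such as [19], first send the dimension to infinity with the number of units fixed. They do not cover large-scale learning, where the dimension is fixed and the sample grows.

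We show that, for instances with a density, the logarithm of the number of weights can be replaced by the logarithm of the dimension and of the number of examples per weight. Consequently, a machine of sublinear size cannot overfit, and a machine whose training error stays below the Bayes error must have linear size. We then give a construction that improves on Baum's by a factor of up to order $\ln D$. It matches our lower bound in every dimension and at every noise rate. Finally, we show that an MM on quadratic features does escape linear growth, by exactly a logarithmic factor.

**Table 1: Summary of notation**

| Symbol | Meaning |
|---|---|
| $N,\ D,\ M$ | Numbers of examples, features and classes |
| $k$ | Total number of weights |
| $k^*(S)$ | Fewest weights that classify all of $S$ correctly |
| $\mathcal L_k(X)$ | Labelings of instances $X$ by MMs with at most $k$ weights |
| $R,\ \hat R$ | Generalization error and training error |
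| $H$ | Conditional entropy of the label given the instance, in nats |
| $h(\rho)$ | Binary entropy, in nats |
| $c,\ C$ | Positive universal constants, which may change between uses |

## 2. PRELIMINARIES

Throughout, $D\ge2$ and $M\ge2$. The training set $S_N$ consists of the first $N$ terms of an i.i.d. sequence $(\mathbf x_n,y_n)\in\mathbb R^D\times\{1,\dots,M\}$, and $\mu$ is the distribution of the instances. We call $\mu$ *$A$-bounded* if it is at most $A$ times the uniform distribution on some convex body.

### 2.1 Multi-Hyperplane Machine

Write $\tilde{\mathbf x}=(\mathbf x,1)$. An MM is a list $\mathbf W$ of weights $\mathbf w_1,\dots,\mathbf w_k\in\mathbb R^{D+1}$, each carrying a class. It predicts the class of the weight with index

$$z(\mathbf x)=\arg\max_j\ \mathbf w_j^T\tilde{\mathbf x},$$

with ties going to the smallest index. The *cells* $\{\mathbf x:z(\mathbf x)=j\}$ are convex. On a finite set, ties can be removed without changing $z$, by lowering the $j$-th bias by $j$ times a small number. The model is invariant under invertible affine maps of the instances. Machines without biases, as in [18], are a special case, so our lower bounds apply to them too.

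### 2.2 Building Machines from Smaller Ones

Any $r$ consecutive parallel slabs that cover the space are the cells of an MM with $r$ weights, as one sees from a convex piecewise linear function of one variable. We also need the following elementary facts. Part (c) adapts Baum's argument [5]. We set $k^*(\emptyset)=0$.

**PROPOSITION 1.** *Let $S$ have distinct instances.*

*(a) If the cells of an MM split $S$ into $S_1,\dots,S_r$, then $k^*(S)\le\sum_jk^*(S_j)$. In particular, $k^*(S)\le|S|$.*

*(b) Adding, deleting or replacing one example changes $k^*$ by at most 2.*

*(c) If $M=2$, the instances are in general position, and one class has $s$ examples, then $k^*(S)\le3s/D+3$.*

*Proof.* For (a), let the weights $\mathbf w_j$ give the split without ties, and let the weights $\mathbf w_{j,i}$ fit $S_j$. Then the weights $\mathbf w_j+\epsilon\mathbf w_{j,i}$ fit $S$ for small $\epsilon>0$.

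For (b), deleting an example cannot increase $k^*$. An added example spoils at most one cell. That cell is repaired by three parallel slabs, the middle one containing only the new instance. Apply (a).

For (c), cut $S$ by parallel hyperplanes into at most $s/D+1$ groups, each with at most $D$ examples of that class. In each group, some thin slab contains exactly these examples. ∎

By (b) and the bounded differences inequality [7], whenever $\mu$ has no atoms,

$$|k^*(S_N)-\mathbb E k^*(S_N)|=O(\sqrt{N\ln N})\quad\text{almost surely.}\tag{1}$$

## 3. MODEL SIZE ON NOISY DATA

We first count the labelings that an MM can produce. From the count we derive a generalization bound and a lower bound on the number of weights. We then match the lower bound, and finally consider quadratic features. The proofs of the theorems are in the Appendix.

### 3.1 Number of Labelings

On any $N$ instances, the assignment $z$ is determined by the signs of $N\binom k2$ linear forms in $k(D+1)$ variables. This gives the standard bound

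$$|\mathcal L_k(X)|\le M^k(Nk^2+1)^{k(D+1)}.\tag{2}$$

Our first result replaces $Nk^2$ by the ratio $N/k$, up to factors independent of $N$ and $k$.

**THEOREM 1.** *Let $X$ consist of $N$ independent instances from an $A$-bounded distribution. For all $1\le k\le N$,*

$$\mathbb E\,|\mathcal L_k(X)|\le\left(\frac{DAMN}{k}\right)^{CkD}.$$

No margin is assumed, and the cells may be arbitrarily long and thin. The theorem also covers nearest-prototype rules with $k$ prototypes, which are MMs. It covers oblique decision trees with $k$ leaves as well, since on a finite set they agree with MMs by Proposition 1(a).

The proof starts from the observation of Chow [9] that a linear split of a finite set is determined by the number and the sum of the points on each side. The same is true of splits into many cells, a fact familiar from partition polytopes [4]. For lattice points there are few possible sums. They can also be listed in any order, which saves a factor of $k!$.

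The training instances are not lattice points, and a fixed lattice can miss thin cells. A random lattice, however, sees convex cells of every shape. We use it to enclose most instances in small lattice simplices, and read the labels off the vertices.

### 3.2 Generalization Error

**THEOREM 2.** *(a) Let $\mu$ be $A$-bounded, $k\le N$, and*

$$\beta=\frac CN\left(kD\ln\frac{DAMN}{k}+\ln\frac1\delta\right).$$

*With probability at least $1-\delta$, every MM with at most $k$ weights satisfies $|R-\hat R|\le\sqrt\beta$, and satisfies $R\le\beta$ if $\hat R=0$.*

*(b) Let $\mu$ have any density. For every $\gamma>0$ there is $\alpha>0$ such that, almost surely for all large $N$, every MM with at most $\alpha N$ weights satisfies $|R-\hat R|\le\gamma$. Conversely, for $k\le N$ the supremum of $|R-\hat R|$ over MMs with at most $k$ weights is almost surely at least $\lfloor(k-1)/2\rfloor/(2N)$.*

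Uniform convergence therefore holds exactly when $k=o(N)$. In particular, any pruning rule that keeps the model sublinear prevents overfitting, whatever the norms of the weights. Since $R$ is at least the Bayes error, we also obtain the curse.

**COROLLARY 1.** *Let $\mu$ have a density, let $R^*$ be the Bayes error, and let $0<\gamma<R^*$. There is $\alpha>0$ such that, almost surely for all large $N$, every MM with training error below $R^*-\gamma$ has more than $\alpha N$ weights.*

### 3.3 Number of Weights

We next determine the rate of growth for machines that fit all the examples.

**THEOREM 3.** *If $\mu$ is $A$-bounded and $H>0$, then almost surely*

$$\liminf_{N\to\infty}\frac{k^*(S_N)}N\ge\frac{c\,H}{D\ln(DAM/H)}.$$

For the upper bound, let $\kappa_D(0)=0$ and

$$\kappa_D(\rho)=\frac{\rho\ln(1/\rho)}{D\ln(D/\rho)},\qquad0<\rho\le\tfrac12.$$

**THEOREM 4.** *Let $M=2$, let $\mu$ have any density, and let $\rho(\mathbf x)$ be the probability of the less likely label at $\mathbf x$. Almost surely,*

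$$\limsup_{N\to\infty}\frac{k^*(S_N)}N\le C\,\mathbb E\,\kappa_D(\rho(\mathbf x)).$$

If $\rho(\mathbf x)=\rho$ is constant, then $H=h(\rho)\ge\rho\ln(1/\rho)$ and $\ln(2D/H)\le2\ln(D/\rho)$. The two theorems then match.

**COROLLARY 2.** *Let the instances be uniform on a convex body in $\mathbb R^D$. Let the labels come from any measurable binary concept and be flipped independently with probability $\rho\in(0,1/2]$. Almost surely, for all large $N$,*

$$c\,\kappa_D(\rho)\,N\le k^*(S_N)\le C\,\kappa_D(\rho)\,N.$$

Thus an optimally placed hyperplane corrects on the order of $D\,(1+\ln D/\ln(1/\rho))$ noisy labels. Baum's construction is optimal up to a constant when $\rho\le1/D$. At a constant noise rate, it loses a factor of order $\ln D$.

### 3.4 Quadratic Features

One of the baselines in [18] is a linear SVM on explicit degree-2 features. Such features lie on a surface and have no density. Running an MM on them changes the order of growth.

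**THEOREM 5.** *Let $\mathbf x=(s,t,s^2,st,t^2)$ with $(s,t)$ uniform on the unit square, and let the labels be independent fair bits. Almost surely, for all large $N$,*

$$c\,\frac N{\ln N}\le k^*(S_N)\le C\,\frac N{\ln N}.$$

On the original features $(s,t)$, the same examples require $\Theta(N)$ weights by Corollary 2.

## 4. COMPARISON WITH EARLIER BOUNDS

Table 2 compares our results with the best earlier bounds known to us. Its first two rows refer to the setting of Corollary 2.

**Table 2: Bounds up to universal constants, as $N\to\infty$**

| Quantity | Earlier | This paper |
|---|---|---|
| Lower bound on $k^*/N$ | $\rho\ln(1/\rho)/(D\ln N)$, from (2) | $\kappa_D(\rho)$ |
| Upper bound on $k^*/N$ | $\rho/D$, from [5] | $\kappa_D(\rho)$ |
| Uniform convergence under a density | If $k\ln k=o(N)$, from (2) | If and only if $k=o(N)$ |

**MM vs. kernel SVM.** An MM that fits the noise grows linearly, as a kernel SVM does. Its slope is smaller, however. The SVM keeps about $\rho N$ support vectors or more [16], while $O(\rho N/D)$ weights always suffice for the MM.

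**Counting vs. margins.** The bounds in [2, 18] and the norm-based bounds in [3] are independent of the dimension, but need a margin. Theorem 2 depends on the dimension and needs none. Neither kind of bound implies the other.

## 5. CONCLUSIONS

For instances with a density, replacing support vectors by free hyperplanes lowers the cost of fitting noise, but the cost remains linear. An MM can stay small only by leaving the noise unfitted, and any sublinear size limit forces it to do so. We determined the cost up to universal constants for uniform instances and homogeneous binary noise. The constants are large, and Theorem 4 is an existence result. The sharp constant, and whether efficient training can reach the optimal size, remain open.

## APPENDIX

### A. Proof of Theorem 1

We use three standard facts.

* **(F1)** For $D\ge2$ and $\nu>0$, there is a random lattice $\Lambda_0\subset\mathbb R^D$ of covolume $1/\nu$ such that $\mathbb E\sum_{\mathbf v\in\Lambda_0\setminus\{0\}}g(\mathbf v)=\nu\int g$ for all integrable $g$ [15].
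* **(F2)** A convex body $Q$ with centroid $\mathbf c$ satisfies $Q-Q\subseteq(D+1)(Q-\mathbf c)$ (Minkowski–Radon). If the uniform distribution on $Q$ has mean zero and identity covariance, then $\|\mathbf x\|^2\le D(D+2)$ on $Q$ [13].
* **(F3)** If $\mathbf b_1,\dots,\mathbf b_D$ are independent vectors of a lattice in $\mathbb R^D$, then the lattice has a basis contained in $\sum_l[-1,1]\mathbf b_l$ [8].

After an affine map, $\mu$ has density at most $A$ on a convex body $K$ of volume 1. We intersect all cells with $K$. Dropping repeated weights and adding weights that never win on $K$, we may assume that every machine has exactly $k$ distinct weights. Put

$$\varepsilon=\frac k{MN},\quad\tau=\frac\varepsilon{24A},\quad\nu=\frac{k(D+1)^3}\tau,\quad q=\left\lceil\frac{D^3(D+1)}\tau\right\rceil,\quad\theta=\frac{D^2(D+1)}q\le\frac\tau D.$$

**Step 1: The random lattice.** Draw $\Lambda_0$ as in (F1), and draw a shift $\mathbf a$ uniformly modulo $\Lambda_0$. Let $\Lambda=\mathbf a+\Lambda_0$ and $\Lambda'=\mathbf a+\Lambda_0/q\supset\Lambda$. For bounded $g$ supported on $K$, averaging over the shift and applying (F1) gives

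$$\mathbb E\sum_{\mathbf x\in\Lambda}g(\mathbf x)=\nu\int g,\qquad\mathbb E\sum_{\mathbf x\ne\mathbf x'\in\Lambda}g(\mathbf x)g(\mathbf x')=\mathbb E\sum_{\mathbf v\in\Lambda_0\setminus\{0\}}\nu\int g(\mathbf x)g(\mathbf x+\mathbf v)\,d\mathbf x=\Big(\nu\int g\Big)^2.$$

Hence $\sum_{\mathbf x\in\Lambda}g(\mathbf x)$ has variance $\nu\int g^2$. Call a convex set $Q\subseteq K$ *spanned* if $\Lambda\cap Q$ affinely spans $\mathbb R^D$.

**LEMMA 1.** *A fixed convex set $Q\subseteq K$ of volume $v>0$ fails to be spanned with probability at most $(D+1)^3/(\nu v)$.*

*Proof.* Let the affine map $\phi$ send the uniform distribution on $Q$ to one with mean zero and identity covariance, and let $\psi=(\phi,1)$. The average of $\psi\psi^T$ over $Q$ is $I_{D+1}$, and $\|\psi\|^2\le(D+1)^2$ on $Q$ by (F2). So the average of $\|\psi\|^4$ is at most $(D+1)^3$.

Let $\Sigma=(\nu v)^{-1}\sum_{\Lambda\cap Q}\psi\psi^T$. Applying the variance formula to each entry gives $\mathbb E\|\Sigma-I\|_F^2\le(D+1)^3/(\nu v)$. If $Q$ is not spanned, then $\Sigma$ is singular and $\|\Sigma-I\|_F\ge1$. Apply Markov's inequality. ∎

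Suppose $Q$ is spanned. Apply (F3) to $D$ independent differences of points of $\Lambda\cap Q$, making all choices by a fixed rule. We obtain a basis $\mathbf e_1,\dots,\mathbf e_D$ of $\Lambda_0$ that lies in $D(Q-Q)$ and depends on $Q$ only through $\Lambda\cap Q$. Let $\mathbf c$ be the centroid of $Q$. By (F2),

$$\frac1q\sum_it_i\mathbf e_i\in\theta(\bar Q-\mathbf c)\qquad\text{whenever all }|t_i|\le1.\tag{3}$$

Call $\Lambda$ *admissible* if $K$ is spanned and $|\Lambda\cap K|\le8\nu$. This fails with probability at most $\tau+1/8$. For admissible $\Lambda$ and every integer $s\ge1$,

$$\big|(\mathbf a+\Lambda_0/(qs))\cap K\big|\le e\,\nu\,(qs)^D.\tag{4}$$

Indeed, by (3) with $Q=K$, the disjoint fundamental parallelepipeds based at these points lie in $K+\theta(K-\mathbf c)$, which has volume $(1+\theta)^D\le e$.

**Step 2: Counting partitions of lattice points.** Partitions are unordered, so they do not record which weight owns which block.

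**LEMMA 2.** *Let $\Lambda$ be admissible and $n\ge k$. MMs with $k$ weights partition any list of at most $n$ points of $\Lambda'\cap K$ in at most*

$$\Pi(n)=\left(e^4\,\frac\nu k\,q^D\Big(\frac nk\Big)^{D+1}\right)^k$$

*ways.*

*Proof.* Record the size and the centroid of each nonempty block. Different blocks have different centroids, since these lie in different cells.

The set of records determines the partition. Suppose two assignments $z$ and $z'$ have the same records, and renumber $z'$ so that equal records have equal indices. Let $\mathbf W$ produce $z$ without ties. The blocks have equal sums of $\tilde{\mathbf x}$, so

$$\sum_{\mathbf x}\mathbf w_{z'(\mathbf x)}^T\tilde{\mathbf x}=\sum_{\mathbf x}\mathbf w_{z(\mathbf x)}^T\tilde{\mathbf x}.$$

Each term on the right is a strict maximum, and therefore $z'=z$.

By (4), a block of size $s$ has at most $e\nu(qs)^D$ possible centroids. For $r$ blocks there are at most $(en/r)^r$ ordered lists of sizes, and the product of the sizes is at most $(n/r)^r$. Each set of records has $r!\ge(r/e)^r$ orderings. The number of partitions with $r$ blocks is thus at most

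$$\big(e^3\nu q^Dn^{D+1}/r^{D+2}\big)^r.$$

This increases with $r$ for $r\le k$, because the base stays above $e^{D+2}$. Sum over $r$ and use $k\le e^k$. ∎

**Step 3: Enclosing instances in lattice simplices.** For admissible $\Lambda$, draw a list $G$ of $\lceil\nu\rceil$ independent uniform points of $\Lambda'\cap K$. The *sketch* $\sigma$ of a machine $\mathbf W$ is the partition it induces on the list consisting of $\Lambda\cap K$ and $G$. There are at most $\Pi(10\nu)$ sketches. From $\Lambda$, $G$ and $\sigma$ alone we construct three objects.

First, number the blocks. Let $\hat{\mathbf W}$ be the solution of minimum Frobenius norm to

$$(\hat{\mathbf w}_i-\hat{\mathbf w}_j)^T\tilde{\mathbf x}\ge1\quad\text{for all }\mathbf x\in G\text{ in block }i\text{ and all }j\in\{1,\dots,k\}\setminus\{i\}.$$

Renumbering only permutes its weights. In the analysis we may therefore use the numbering of $\mathbf W$.

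Second, suppose the points of $\Lambda\cap K$ in block $j$ affinely span $\mathbb R^D$, and take the basis $\mathbf e_i$ that they determine. For $\mathbf x=\mathbf a+\sum_it_i\mathbf e_i/q$, start at $\mathbf a+\sum_i\lfloor t_i\rfloor\mathbf e_i/q$ and add the vectors $\mathbf e_i/q$ one at a time, in decreasing order of the fractional parts of the $t_i$. The resulting $D+1$ points of $\Lambda'$ are the vertices of a simplex $\Delta_j(\mathbf x)$ containing $\mathbf x$. This is Kuhn's triangulation [14]. Each of the $D+1$ vertex maps commutes with translations by $\Lambda_0/q$, so the preimage of a point under it has volume $1/(\nu q^D)$.

Third, set $\Delta_\sigma(\mathbf x)=\Delta_j(\mathbf x)$ if $\hat{\mathbf w}_j$ is the unique winner at $\mathbf x$ and $\Delta_j(\mathbf x)$ is defined and contained in $K$. Otherwise leave $\Delta_\sigma(\mathbf x)$ undefined.

We say that $\mathbf W$ *resolves* $\mathbf x$ if $\Delta_\sigma(\mathbf x)$ is defined and all its vertices lie in one cell of $\mathbf W$. By convexity, $\mathbf x$ then lies in that cell too. Let $U_{\mathbf W}\subseteq K$ be the set of unresolved points.

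**LEMMA 3.** *For each fixed $\mathbf W$, with probability at least $1/2$ the lattice $\Lambda$ is admissible and $\mu(U_{\mathbf W})\le\varepsilon$.*

*Proof.* Call a point of $\Lambda'\cap K$ *bad* if the index of its cell under $\mathbf W$ is not the unique winner under $\hat{\mathbf W}$. We bound the number of bad points by the usual leave-one-out argument for SVMs [17, 11].

Consider the minimum-norm solution for $|G|+1$ independent points. By the optimality conditions and Carathéodory's theorem, it is a nonnegative combination of at most $k(D+1)$ active constraint vectors. Deleting a point that contributes none of these leaves the solution unchanged, so that point is still assigned correctly. By exchangeability, the expected fraction of bad points is at most $k(D+1)/\nu$. By (4), their expected number is at most $ek(D+1)q^D$.

Let $\mathbf x$ lie in a cell $Q_j$ of positive volume with centroid $\mathbf c_j$, and suppose that:

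1. $Q_j$ is spanned;
2. $\mathbf x\in\mathbf c_j+(1-\theta)(\operatorname{int}Q_j-\mathbf c_j)$;
3. no vertex of $\Delta_j(\mathbf x)$ is a bad point of $Q_j$.

By (3), all vertices of $\Delta_j(\mathbf x)$ lie in $Q_j$. So $\hat{\mathbf w}_j$ wins strictly at each vertex, and hence at $\mathbf x$. It follows that $\Delta_\sigma(\mathbf x)=\Delta_j(\mathbf x)$ and that $\mathbf x$ is resolved.

We now bound the volume lost to each condition, summed over all cells. By Lemma 1, the first loses at most $k(D+1)^3/\nu=\tau$ in expectation. The second loses at most $D\theta\le\tau$. In the third, each bad point belongs to one cell and removes volume at most $(D+1)/(\nu q^D)$. For admissible $\Lambda$, the expected loss is thus at most $ek(D+1)^2/\nu\le\tau$.

By Markov's inequality, the probability that $\Lambda$ is admissible and $\mu(U_{\mathbf W})>\varepsilon$ is at most $3A\tau/\varepsilon=1/8$. The total probability of failure is at most $\tau+1/4\le1/2$. ∎

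**Step 4: Counting labelings of the sample.** Fix an admissible $\Lambda$, a list $G$ and a sketch $\sigma$. Let $\mathcal W_\sigma$ be the family of machines with sketch $\sigma$ and $\mu(U_{\mathbf W})\le\varepsilon$, and assume it is nonempty. Let $\mathcal L_\sigma(X)$ be the set of labelings it produces.

Given $r$ instances, their simplices $\Delta_\sigma$ have at most $(D+1)r$ vertices, and these are the same for all $\mathbf W\in\mathcal W_\sigma$. The partition of the vertices determines which instances are resolved and which of those share a cell. By Lemma 2,

$$|\mathcal L_\sigma(X)|\le\Pi\big((D+1)N\big)\,M^k\,M^{u(X)},\qquad u(X)=\max_{\mathbf W\in\mathcal W_\sigma}|X\cap U_{\mathbf W}|.\tag{5}$$

Draw a further $N'=\lceil N/\varepsilon\rceil$ independent instances. With conditional probability at least $1/2$, the set $U_{\mathbf W}$ attaining $u(X)$ contains at most $2\varepsilon N'$ of them. It then contains at most a $3\varepsilon$ fraction of the pooled sample.

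Given the pooled sample, $X$ is a uniformly random subset of size $N$. The sets $U_{\mathbf W}$ cut out at most $\Pi((D+1)(N+N'))$ subsets of the pooled sample. Each subset $V$ of relative size at most $3\varepsilon$ satisfies

$$\mathbb E M^{|X\cap V|}\le\sum_i\binom Ni(M-1)^i(3\varepsilon)^i\le e^{3\varepsilon MN}=e^{3k}.$$

Summing over these subsets, we obtain

$$\mathbb E M^{u(X)}\le2e^{3k}\,\Pi\big((D+1)(N+N')\big).\tag{6}$$

Finally, fix $X$ and choose one machine for each labeling in $\mathcal L_k(X)$. Lemma 3 gives

$$|\mathcal L_k(X)|\le2\,\mathbb E_{\Lambda,G}\Big[\mathbf 1\{\Lambda\text{ admissible}\}\sum_\sigma|\mathcal L_\sigma(X)|\Big].$$

Averaging over $X$ and using (5) and (6), we get

$$\mathbb E|\mathcal L_k(X)|\le4(e^3M)^k\,\Pi(10\nu)\,\Pi\big((D+1)(N+N')\big)^2.$$

Each of $M$, $D$, $\nu/k$, $q$ and $N'/k$ is at most a fixed power of $DAMN/k\ge4$. This proves Theorem 1. ∎

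### B. Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Let $L$ be the expected number of labelings of $2N$ instances. The Vapnik–Chervonenkis inequalities [17, Chapter 4] give, for $N\gamma^2\ge2$ in the first case,

$$\Pr(\sup|R-\hat R|>\gamma)\le4Le^{-N\gamma^2/8},\qquad\Pr(\text{some machine has }\hat R=0,\ R>\gamma)\le4Le^{-N\gamma/4}.$$

Part (a) follows from Theorem 1.

For (b), condition the distribution on the event that $\mathbf x$ lies in a large ball and the density at $\mathbf x$ is below a large bound. Choose this event to have probability at least $1-\gamma/4$. The conditioned instance distribution is $A$-bounded for some $A$.

Couple the two sequences of examples so that they differ independently, with probability at most $\gamma/4$. Uniformly over classifiers, this changes $R$ by at most $\gamma/4$, and almost surely changes $\hat R$ by at most $\gamma/2$ for large $N$. Now apply (a) to the conditioned sequence with $k=\lfloor\alpha N\rfloor$ and $\delta=N^{-2}$. Since $\alpha\ln(1/\alpha)\to0$ as $\alpha\to0$, we have $\sqrt\beta\le\gamma/4$ for small $\alpha$ and large $N$. The Borel–Cantelli lemma gives the claim.

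For the converse, let $s=\lfloor(k-1)/2\rfloor\le N/2$. The constant classifier is either right on some $s$ examples or wrong on some $s$ examples. Reverse this by changing its prediction on $s$ thin parallel slabs around them. This uses at most $2s+1$ weights, changes $\hat R$ by $s/N$, and changes $R$ arbitrarily little. The supremum is therefore at least $s/(2N)$. ∎

**Proof of Theorem 3.** Let $V=DAM/H$, $\alpha=cH/(D\ln V)$ and $k=\lfloor\alpha N\rfloor$. Since $H\le\ln M$, we have $V\ge eD$ and $\alpha\le c$. Also, $DAM/\alpha\le V^3/c$. For small enough $c$ and large $N$, Theorem 1 gives

$$\ln\mathbb E|\mathcal L_k(X)|\le Cc\,\big(3+\ln(1/c)\big)HN\le HN/4.$$

By the law of large numbers, almost surely $\prod_{n\le N}P(y_n\mid\mathbf x_n)\le e^{-HN/2}$ for all large $N$. The probability that this inequality holds and the labels belong to $\mathcal L_k(X)$ is at most $e^{-HN/2}\,\mathbb E|\mathcal L_k(X)|\le e^{-HN/4}$. Apply the Borel–Cantelli lemma. ∎

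### C. Proofs of Theorems 4 and 5

Both proofs rest on one lemma. We plant an easy label pattern on a random halfspace, show that this barely changes $\mathbb Ek^*$, and remove the planted examples. The overlap computation is the standard one for planted testing problems [1].

For $0<\rho\le1/2$ and an integer $m\ge1$, define the nondecreasing function

$$\Psi(0)=\Psi(1)=0,\qquad\Psi(r)=\min\{\rho^{-r},\ e^{mh(\rho)}/\rho\}\quad(r\ge2).$$

**LEMMA 4.** *Let $X$ be a set of at most $n$ points with independent Bernoulli$(\rho)$ labels. Suppose every $U\subseteq X$ with $|U|\ge n_0$ admits a distribution, not depending on the labels, on $m$-element sets $T\subseteq U$ that a hyperplane strictly separates from $U\setminus T$. Suppose also that independent draws satisfy $\mathbb E\Psi(|T\cap T'|)\le1/n$. Then*

$$\mathbb Ek^*(X)\le4n/m+n_0.$$

*Proof.* Let $F(U)$ be the expectation of $k^*(U)$ under the law $P$ of independent labels. If $|U|<n_0$, then $F(U)\le n_0$.

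Otherwise define a second law $P'$ on the labels of $U$. Draw $T$, order it by a linear function that is injective on it, and draw $\xi$ uniformly from $[0,1)$. Give the $i$-th point of $T$ the label 1 exactly when the fractional part of $\xi+i/m$ is less than $\rho$. Call this pattern $b$. Label $U\setminus T$ independently, as under $P$.

The pattern has at most three runs. Proposition 1(a) therefore gives

$$\mathbb E_{P'}k^*(U)\le3+\mathbb E_TF(U\setminus T).$$

Write $\pi(1)=\rho$ and $\pi(0)=1-\rho$. For independent copies $(T,b)$ and $(T',b')$,

$$\mathbb E_P\Big(\frac{dP'}{dP}\Big)^2=\mathbb E\prod_{\mathbf x\in T\cap T'}\frac{\mathbf 1\{b_{\mathbf x}=b'_{\mathbf x}\}}{\pi(b_{\mathbf x})}.$$

Given $T$, each entry of $b$ has law $\pi$. So the product has conditional mean exactly 1 when $|T\cap T'|\le1$.

The number of ones in $b$ is at most $\rho m+1$, so $\prod_{\mathbf x\in T}1/\pi(b_{\mathbf x})\le e^{mh(\rho)}/\rho$. Hence the product is at most $\Psi(|T\cap T'|)$ when $|T\cap T'|\ge2$. It follows that $dP'/dP$ has variance at most $1/n$ under $P$.

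By Proposition 1(b) and the Efron–Stein inequality [7], $k^*(U)$ has variance at most $n$ under $P$. Cauchy–Schwarz now gives $|\mathbb E_{P'}k^*(U)-F(U)|\le1$. Thus $F(U)\le4+\mathbb E_TF(U\setminus T)$, and induction gives $F(U)\le4|U|/m+n_0$. ∎

**Proof of Theorem 4.** By (1), it suffices to bound $\mathbb Ek^*(S_N)$. We first consider instances uniform on the cube $[-\sqrt3,\sqrt3]^D$, with independent Bernoulli$(\rho)$ labels and $\rho\le1/2$.

Let $D_0$ be a sufficiently large universal constant. If $\rho<1/D$ or $D<D_0$, Proposition 1(c) gives the rate $3\rho/D\le C\kappa_D(\rho)$. So assume $\rho\ge1/D$ and $D\ge D_0$, and put

$$m=\left\lfloor\frac{D\ln D}{5h(\rho)}\right\rfloor\le D^2,\quad t=D^{1/4},\quad p=e^{-t^2/2},\quad n=\lceil D^8/p\rceil,\quad n_0=n/D^3.$$

Then $\Psi(r)\le\min\{D^r,D^{1+D/5}\}$. Let $X$ consist of $n$ uniform points. Let $\mathbf u,\mathbf u'$ be independent uniform unit vectors, and let $X_{\mathbf u}=\{\mathbf x\in X:\mathbf u^T\mathbf x>t\}$.

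*Overlaps.* A uniform point of the cube satisfies $\mathbb Ee^{\mathbf v^T\mathbf x}\le e^{\|\mathbf v\|^2/2}$. It therefore lies in $X_{\mathbf u}$ with probability at most $p$. Projecting on $\mathbf u+\mathbf u'$ shows that it lies in $X_{\mathbf u}\cap X_{\mathbf u'}$ with probability at most $e^{-t^2/(1+s)}$, where $s=\mathbf u^T\mathbf u'$. Put

$$\lambda(s)=Dn\,e^{-t^2/(1+s)}\le2D^9\exp\Big(-\frac{t^2(1-s)}{2(1+s)}\Big).$$

When $\lambda(s)\le1$, we have

$$\mathbb E_X\Psi(|X_{\mathbf u}\cap X_{\mathbf u'}|)\le\sum_{r\ge2}\lambda(s)^r/r!\le\lambda(s)^2.$$

Let $Z=\mathbb E_{\mathbf u,\mathbf u'}\Psi(|X_{\mathbf u}\cap X_{\mathbf u'}|)$ and $\gamma=D^{-9/20}$. We use the spherical cap bound $\Pr(s>a)\le(1-a^2)^{(D-1)/2}$ for $0\le a\le1$, and split $\mathbb E_XZ$ into three ranges.

* The range $s\le1/10$ contributes at most $4D^{18}e^{-9t^2/11}$.
* In the range $1/10<s\le1-\gamma$ we have $\lambda(s)\le1$, so it contributes at most $0.99^{(D-1)/2}$.
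* The range $s>1-\gamma$ contributes at most $(2\gamma)^{(D-1)/2}D^{1+D/5}\le e^{-D}$.

Hence $\mathbb E_XZ\le e^{-4t^2/5}$. Also, $\mathbb E_X\mathbb E_{\mathbf u}|X_{\mathbf u}|^2\le np+(np)^2\le5D^{16}$. Except with probability $6D^{-4}$, the set $X$ therefore satisfies

$$Z\le D^4e^{-4t^2/5},\qquad\mathbb E_{\mathbf u}|X_{\mathbf u}|^2\le D^{20}.\tag{7}$$

*Coverage.* Let $X_0$ consist of the points of $X$ with $\|\mathbf x\|^2\ge D-\sqrt D\ln D$. Hoeffding's inequality gives $\mathbb E|X\setminus X_0|\le nD^{-4}$.

Put $a=t/(D-\sqrt D\ln D)^{1/2}+1/D$. As $D\to\infty$, we have $Da^2=t^2+\ln D+o(1)$ and $Da^4=1+o(1)$. A coordinate of $\mathbf u$ has density at least $\frac12(1-a^2)^{D/2}$ on $[a-1/D,a]$. So every $\mathbf x\in X_0$ satisfies

$$\Pr_{\mathbf u}(\mathbf u^T\mathbf x>t)\ge\frac1{2D}\,e^{-D(a^2+a^4)/2}\ge\frac p{D^2}.$$

*Applying Lemma 4.* Assume (7), and let $U\subseteq X_0$ with $|U|\ge n_0$. Then $\mathbb E_{\mathbf u}|U\cap X_{\mathbf u}|\ge D^3\ge2m$. By the Paley–Zygmund inequality,

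$$\Pr_{\mathbf u}(|U\cap X_{\mathbf u}|\ge m)\ge\frac{D^6}{4D^{20}}\ge D^{-15}.$$

Draw $\mathbf u$ conditioned on this event, and let $T$ be the $m$ points of $U$ with the largest values of $\mathbf u^T\mathbf x$. Since $T\subseteq X_{\mathbf u}$, we get $\mathbb E\Psi(|T\cap T'|)\le D^{30}Z\le1/n$. Thus Lemma 4 applies to $X_0$.

Restore $X\setminus X_0$ by Proposition 1(b), and use $k^*\le n$ when (7) fails. This gives

$$\mathbb Ek^*(S_n)\le\frac{4n}m+\frac n{D^3}+\frac{8n}{D^4}\le\frac{5n}m.$$

*Large samples.* Sort $N$ examples by their first coordinate and remove every $(n+1)$-st one. Given the first coordinates of the removed examples, each complete group between them is a uniform sample of size $n$ from a box. By affine invariance and Proposition 1(a,b),

$$\limsup_{N\to\infty}\frac{\mathbb Ek^*(S_N)}N\le\frac{5n/m+2}{n+1}\le\frac6m\le C\kappa_D(\rho).$$

The last step uses $h(\rho)\le2\rho\ln(1/\rho)$ and $\ln(D/\rho)\le2\ln D$.

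*General densities.* Let $f_0,f_1$ be the joint densities of the instance and each of the two labels. Suppose first that both are supported on finitely many cubes of a grid and are constant on each cube. The nearest-center rule is an MM that separates these cubes. Proposition 1(a) and the result for one cube then give the theorem.

Any pair $(f_0,f_1)$ is an $L^1$ limit of such pairs. By coupling and Proposition 1(b), two distributions at total variation distance $\epsilon$ give values of $\mathbb Ek^*(S_N)/N$ that differ by at most $2\epsilon$. Moreover,

$$\mathbb E\kappa_D(\rho(\mathbf x))=\int(f_0+f_1)\,\kappa_D\Big(\frac{\min(f_0,f_1)}{f_0+f_1}\Big)$$

is continuous under $L^1$ convergence, because $\kappa_D$ is bounded and continuous. Passing to the limit completes the proof. ∎

**Proof of Theorem 5.** For $k\le cN/\ln N$, bound (2) gives at most $2^{N/2}$ labelings. The lower bound follows from the Borel–Cantelli lemma.

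For the upper bound, note that a planar strip $\{a<\ell(s,t)<b\}$, with $\ell$ linear, equals $\{(\ell-a)(b-\ell)>0\}$. It is therefore a halfspace in the quadratic features. We apply Lemma 4 with $\rho=1/2$, $n=N$, $m=\lfloor\frac12\log_2N\rfloor$ and $n_0=N/\ln N$. Put $w=6m/n_0$.

Given $U$ with $|U|\ge n_0$, sort it along a uniformly random planar direction and form $B=\lfloor|U|/m\rfloor\ge n_0/(2m)$ consecutive blocks of size $m$. Their widths sum to at most $\sqrt2$. Hence each of the $\lceil B/2\rceil$ narrowest blocks has width at most $2\sqrt2/B\le w$. Let $T$ be one of these, chosen uniformly.

Two points at planar distance $r$ have projections within $w$ of each other with probability at most $\min\{1,w/r\}$. Any given block is chosen with probability at most $2/B\le w$. So, for every such $U$,

$$\mathbb E\Psi(|T\cap T'|)\le2^m\Pr(|T\cap T'|\ge2)\le\sqrt N\,w^2\sum_{i<j}\min\{1,w^2/r_{ij}^2\},$$

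where $r_{ij}$ ranges over the planar distances in the whole sample.

Each summand has expectation $O(w^2\ln N)$. The right side thus has expectation $O(N^{5/2}w^4\ln N)=N^{-3/2+o(1)}$, and it exceeds $1/N$ with probability at most $N^{-1/2+o(1)}$. On that event we use $k^*\le N$. Lemma 4 now gives

$$\mathbb Ek^*(S_N)\le4N/m+n_0+N^{1/2+o(1)}=O(N/\ln N),$$

and (1) completes the proof. ∎
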